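\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\ins}{\mathit{ins}}
\newcommand{\del}{\mathit{del}}
\newcommand{\dtc}{\mathit{dtc}}
\newcommand{\pdtc}{\mathit{pdtc}}
\newcommand{\st}[1]{\mathsf{#1}}

\title{Limits of exact Bayesian sensor attack detection in supervisory control systems modeled by probabilistic automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sensor attacks that produce only legal observations can still be exposed by their statistics. Fahim, Oliveira and Meira-G\'oes compute, in polynomial time, a confidence level that holds against all deterministic sensor attacks. That level is a lower bound on the worst-case posterior probability of attack under equal priors. It can be $0$ when this posterior is arbitrarily close to $1$. We study how far it can be improved, for plants with rational probabilities.

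If some compromised event is uncontrollable, we compute the exact worst-case posterior in polynomial time. With one controllable compromised event, it is PSPACE-hard to tell a value near $1/2$ from a value near $1$. Verification is PSPACE-complete when all nonzero closed-loop probabilities are powers of two. In general it is Turing-equivalent to containment of an unambiguous probabilistic automaton in a finitely ambiguous one, and so it is decidable under Schanuel's conjecture. Finally, if only stealthy attacks are counted, no algorithm can tell a value near $1/2$ from a value near $1$. This holds even in systems where the value against all attacks takes polynomial time.
\end{abstract}

\noindent\textbf{Keywords:} Discrete Event Systems; Supervisory Control; Intrusion Detection; Computational Complexity

\section{Introduction}

A cyber-physical system acts on what its sensors report, so an intruder in the sensor channel can make a correct controller cause damage. At the supervisory layer, such an intruder is modeled as inserting and deleting events between a discrete event plant and its supervisor \citep{su,mg20a}. These are known as sensor deception attacks.

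Logical intrusion detection (ID) systems raise an alarm when the observation is impossible in normal operation \citep{carvalho,lima}. They miss \emph{stealthy} attacks, which never produce such an observation. Probabilistic ID systems address this weakness by comparing likelihoods. The property of $\epsilon$-safety makes the comparison for one given attack \citep{mg20b,fahim24}. \citet{fahim25} extended it to all complete, consistent and successful attacks. They called the resulting property $\lambda$-sa detectability and verified it in polynomial time by a shortest path computation.

Their detection level has the form of a posterior probability, but it uses the probability of a single plant string. When readings are deleted, many plant strings lead to the same observation, and Bayes' rule adds all of them. The detection level is therefore only a lower bound on the posterior, and Section~\ref{sec:example} shows that the loss can be almost total. This raises the following question:

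\emph{How far can efficient verification be pushed from this lower bound toward the exact posterior?}

Earlier work suggests a negative answer. Bounds on posteriors of hidden states are undecidable for probabilistic automata \citep{saboori}. The extreme likelihood ratio of two labeled Markov chains cannot be approximated \citep{chistikov}. Positive results are known when each word has a bounded number of runs \citep{fijalkow,daviaud}, but an attacked plant has no such bound.

These results concern fixed models, whereas $\lambda$-sa detectability takes an infimum over attacks. We show that this infimum removes nearly all of the ambiguity. The worst attack for a given execution steers competing executions away from its observation. The only competitors it cannot steer away are those that branch off during one final burst of deletions.

Our contributions are the following.
\begin{enumerate}
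\item[(1)] We give a formula for the exact worst-case posterior (Theorem~\ref{thm:formula}). It yields a polynomial-time algorithm when some compromised event is uncontrollable. More generally, the running time is exponential only in the longest stretch for which the supervisor disables all compromised events, if that stretch is finite (Theorem~\ref{thm:upper}).
\item[(2)] We prove corresponding lower bounds with one compromised event and a three-state supervisor (Theorem~\ref{thm:lower}). The exponential dependence is necessary under the Exponential Time Hypothesis. Verification is PSPACE-complete when the nonzero closed-loop probabilities are powers of two. For rational probabilities, it is Turing-equivalent to the containment problem that \citet{daviaud} decide under Schanuel's conjecture.
\item[(3)] We show that the worst-case posterior over stealthy attacks cannot be approximated, even in the class of systems that is polynomial in (1) (Theorem~\ref{thm:stealthy}).
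\end{enumerate}
The main new step is Proposition~\ref{prop:key}. The model and the verifier are those of \citet{fahim25}. The use of automata intersection in (2) follows \citet{fijalkow}, and (3) adapts the usual reduction from probabilistic automata.

Section~\ref{sec:example} presents a motivating example. Sections~\ref{sec:model} and~\ref{sec:attack} describe the controlled system and the attacks, and Section~\ref{sec:problem} states the problems. Section~\ref{sec:solution} contains the algorithms and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:conclusion} concludes.

\section{Motivation Example}\label{sec:example}

A pump has four events: a normal cycle $c$, a leak alarm $d$, a pressure drop $e$, and a restart $f$. It begins in state $\st{ok}$ and has the following transitions, labeled by event and probability:
\[
\st{ok}\xrightarrow{c,\,0.83}\st{ok},\qquad
\st{ok}\xrightarrow{e,\,0.01}\st{low}\xrightarrow{f,\,1}\st{stop},\qquad
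\st{ok}\xrightarrow{d,\,0.16}\st{leak},
\]
\[
\st{leak}\xrightarrow{d,\,0.5}\st{leak},\qquad
\st{leak}\xrightarrow{e,\,0.5}\st{dry}\xrightarrow{f,\,1}x_{crit}.
\]

\noindent\textbf{Controlled system.} Only $f$ is controllable. The supervisor starts in state $\st{run}$, where everything is enabled. On seeing $d$ it moves permanently to $\st{lock}$, where $f$ is disabled.

\noindent\textbf{System under attack.} The alarm $d$ is compromised. Damage is one step away when the plant has executed $c^nd^ke$, with $k\ge1$, and the supervisor has seen $c^ne$.

\noindent\textbf{(1) The $\lambda$-sa test.} This test divides the probability of $c^nd^ke$ by the nominal probability of $c^ne$. The ratio is $16\cdot2^{-k}$, which tends to $0$. The certified level is thus $0$, and the system is rejected for every $\lambda$.

\noindent\textbf{(2) The exact posterior.} An attack that hides $k$ alarms also shows $c^ne$ when the plant executes $c^nd^ie$ with $0\le i<k$. The likelihood ratio of the observation is therefore at least
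\[
\frac{0.01+0.16\,(1-2^{-k})}{0.01}\ \ge\ 9 .
\]
The attack that hides only the first alarm attains $9$, so the worst-case posterior is $0.9$. If we replace $0.01$ by $\eta$ and $0.83$ by $0.84-\eta$, the worst ratio becomes $1+0.08/\eta$. The posterior then tends to $1$ as $\eta\to0$, while the certified level stays at $0$.

\section{Modeling of Controlled Systems}\label{sec:model}

The plant $G$ is a deterministic probabilistic automaton with finite state set $X$, event set $\Sigma$ and initial state $x_0$. In state $x$, event $\sigma$ has probability $P(x,\sigma)$ and, if this is positive, leads to state $x\cdot\sigma$. The probabilities at each state sum to $1$ or to $0$. They are rational and written in binary.

The supervisor $R$ is a deterministic automaton with finite state set $Y$ and initial state $y_0$. In state $y$ it enables the set $\Gamma(y)$ of events for which $y\cdot\sigma$ is defined. This set contains all uncontrollable events. Enabled events are renormalized \citep{kumar}, which gives the \emph{closed-loop probabilities}
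\[
p_{y,x}(\sigma)=\frac{P(x,\sigma)}{\sum_{\tau\in\Gamma(y)}P(x,\tau)}
\]
if $\sigma\in\Gamma(y)$ and $P(x,\sigma)>0$, and $p_{y,x}(\sigma)=0$ otherwise. For a string $u$, let $p_{y,x}(u)$ be the product of these probabilities as both automata read $u$ from $(y,x)$. The \emph{nominal probability} of $t$ is $N(t)=p_{y_0,x_0}(t)$. We write $t[i]$ for the $i$th event of $t$ and $t^i$ for its prefix of length $i$.

The plant has a critical state $x_{crit}$. Only controllable events enter it, and the nominal system never reaches it. We call $(y,x)$ a \emph{detection pair} if some event in $\Gamma(y)$ leads from $x$ to $x_{crit}$.

\section{Modeling of Sensor Attacks}\label{sec:attack}

Let $\Sigma_a\subseteq\Sigma$ be the set of compromised events. Each $\sigma\in\Sigma_a$ has an insertion symbol $\ins(\sigma)$ and a deletion symbol $\del(\sigma)$. The projection $\Pi^G$ erases insertions and maps $\del(\sigma)$ to $\sigma$. The projection $\Pi^S$ erases deletions and maps $\ins(\sigma)$ to $\sigma$. Both fix the events of $\Sigma$.

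\begin{definition}[Attack]
An attack $A$ assigns an edited string $A(s)$ to each plant string $s$ that can occur under it. The string $A(\epsilon)$ consists of insertions. The string $A(s\sigma)$ consists of $A(s)$, then $\sigma$ or (if $\sigma\in\Sigma_a$) $\del(\sigma)$, then finitely many insertions. The observation is $O_A(s)=\Pi^S(A(s))$, and $y_0\cdot O_A(s)$ must be defined.
\end{definition}

These are the complete and consistent strategies of \citet{fahim25}. In particular, a disabled event cannot be inserted. Every attack that we construct has finite memory, so our results hold whether or not finite memory is required.

After $s$, the system is in the pair $(y,x)=(y_0\cdot O_A(s),\,x_0\cdot s)$. String probabilities are given by $P_A(\epsilon)=1$ and $P_A(s\sigma)=P_A(s)\,p_{y,x}(\sigma)$. The \emph{detection language} $L^A_{det}$ consists of the strings of positive probability at which this pair is a detection pair for the first time. The attack is \emph{successful} if $L^A_{det}\ne\emptyset$. It is \emph{stealthy} if $N(O_A(s))>0$ whenever $P_A(s)>0$.

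\begin{definition}[Open and closed states]
A supervisor state $y$ is \emph{open} if $\Gamma(y)\cap\Sigma_a\ne\emptyset$, and \emph{closed} otherwise. The \emph{closed length} $\ell$ is the supremum of the number of consecutive closed states along a string of positive nominal probability.
\end{definition}

In a closed state the attacker can neither insert nor delete. If some compromised event is uncontrollable, every state is open and $\ell=0$. If $\ell$ is finite, then $\ell\le|X||Y|$.

\section{Posterior Detection of Sensor Deception Attacks}\label{sec:problem}

\subsection{Detection Value}

\citet{fahim25} call a system $\lambda$-sa detectable if $\dtc\ge\lambda$, where
\[
\dtc=\inf_A\ \inf_{s\in L^A_{det}}\ \frac{P_A(s)}{P_A(s)+N(O_A(s))}.
\]
We say that a run \emph{shows} $t$ if $t$ is a prefix of $O_A(s)$ for some prefix $s$ of the run. Let $Q_A(t)$ be the probability that the run shows $t$. Without an attack, this probability is $N(t)$. If ``attack $A$'' and ``no attack'' have equal priors, the posterior of $A$ after seeing $t$ is $Q_A(t)/(Q_A(t)+N(t))$.

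\begin{definition}[Posterior detection value]
For a class $\Psi$ of attacks, let
\[
\rho(\Psi)=\inf_{A\in\Psi}\ \inf_{s\in L^A_{det}}\frac{Q_A(O_A(s))}{N(O_A(s))},
\qquad
\pdtc(\Psi)=\frac{\rho(\Psi)}{1+\rho(\Psi)}.
\]
A ratio with denominator $0$ and an empty infimum both equal $\infty$, and $\rho(\Psi)=\infty$ gives $\pdtc(\Psi)=1$. We omit $\Psi$ when it is the class of all attacks.
\end{definition}

Since $Q_A(O_A(s))\ge P_A(s)$, we have $\pdtc\ge\dtc$. In the pump example, $\dtc=0$ and $\pdtc=0.9$.

\subsection{Verification Problems}

\begin{problem}[Verification]\label{prob:ver}
Given $G$, $R$, $\Sigma_a$ and a rational $\lambda\in(1/2,1]$, decide whether $\pdtc\ge\lambda$.
\end{problem}

\begin{problem}[$\varepsilon$-gap]\label{prob:gap}
Fix a rational $\varepsilon\in(0,1/4)$. Given a system in which $\pdtc\le1/2+\varepsilon$ or $\pdtc\ge1-\varepsilon$, decide which holds.
\end{problem}

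For any fixed $\lambda\in(1/2,1)$, an algorithm for Problem~\ref{prob:ver} solves Problem~\ref{prob:gap} for all small enough $\varepsilon$.

We compare Problem~\ref{prob:ver} with a problem on general probabilistic automata, in which a letter may lead to several states. Such an automaton $\mathcal B$ assigns to a word $w$ the total probability $\mathcal B(w)$ of its accepting runs. It is \emph{finitely ambiguous} if the number of accepting runs of positive probability is bounded over all words. It is \emph{unambiguous} if the bound is $1$.

\begin{problem}[Containment]\label{prob:cont}
Given probabilistic automata $\mathcal A$ and $\mathcal B$ with rational probabilities, where $\mathcal A$ is unambiguous and $\mathcal B$ is finitely ambiguous, decide whether $\mathcal A(w)\le\mathcal B(w)$ for all $w$.
\end{problem}

\citet{daviaud} prove that Problem~\ref{prob:cont} is decidable if Schanuel's conjecture holds.

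\section{Verification against All Attacks}\label{sec:solution}

We proceed in three steps. We first describe detection strings as paths in a verifier. We then find the worst attack for each path. Finally, we reduce the remaining choices to finitely many sums of deterministic weighted automata.

\subsection{Constructing the Weighted Verifier}

The verifier $V$ has states $(y,\bar x,x)\in Y\times X\times X$ and initial state $v_0=(y_0,x_0,x_0)$. Here $x$ is the true plant state and $\bar x$ is the plant state suggested by the observation. A state is \emph{marked} if $(y,x)$ is a detection pair, and it is open or closed as $y$ is. The edges are as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
Label & Condition & Target & Weight\\
\midrule
$\sigma$ & source unmarked & $(y\cdot\sigma,\bar x\cdot\sigma,x\cdot\sigma)$ & $p_{y,x}(\sigma)/p_{y,\bar x}(\sigma)$\\
$\del(\sigma)$ & source unmarked, $\sigma\in\Sigma_a$ & $(y,\bar x,x\cdot\sigma)$ & $p_{y,x}(\sigma)$\\
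$\ins(\sigma)$ & $\sigma\in\Sigma_a$ & $(y\cdot\sigma,\bar x\cdot\sigma,x)$ & $1/p_{y,\bar x}(\sigma)$\\
\bottomrule
\end{tabular}
\end{center}
An edge exists only if the probabilities in its weight are positive. The weight $W(m)$ of a path $m$ is the product of its edge weights. This is the verifier of \citet{fahim25} in multiplicative form, with one change. We allow insertions from marked states, since a burst of insertions may pass through a detection pair before the plant moves.

A \emph{marked path} is a path from $v_0$ to a marked state, identified with its label. An attack \emph{follows} $m$ if $A(\Pi^G(m))=m$. Three facts follow from the definitions by induction along the path.
\begin{itemize}
\item If $s\in L^A_{det}$ and $N(O_A(s))>0$, then $A(s)$ is a marked path.
\item If $A$ follows a marked path $m$, then $s=\Pi^G(m)$ belongs to $L^A_{det}$.
\item In that case, for $i<|s|$, the string $A(s^i)$ is the part of $m$ before its $(i+1)$th non-insertion symbol. For $i\le|s|$, we have $W(A(s^i))=P_A(s^i)/N(O_A(s^i))$.
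\end{itemize}
Hence $\rho$ is the infimum, over marked paths $m$, of
\[
\rho_m=\inf\{\,Q_A(t)/N(t): A\text{ follows }m\,\},\qquad t=\Pi^S(m).
\]

\subsection{Finding the Worst Attack for a Path}

Let $F$ be the set of verifier states from which a marked state is reachable by zero or more deletions. Removing the trailing deletions of a marked path $m$ leaves a path $m'$ from $v_0$ to $F$.

Consider the last edge of $m'$ that leaves an open state. It is not a deletion, because a deletion keeps the supervisor state and $m'$ does not end in a deletion. There are two cases.
\begin{itemize}
\item The path $m'$ is \emph{direct} if there is no such edge, or if its label is $\sigma$ or $\ins(\sigma)$ with $\sigma\in\Sigma_a$.
\item Otherwise $m'$ is \emph{mixed}. It then factors uniquely as
\begin{equation}\label{eq:factor}
m'=m_1\,\del(d_1)\cdots\del(d_k)\,u,\qquad k\ge0,
\end{equation}
where $m_1$ does not end in a deletion and $u$ begins with that edge. The later edges leave closed states, so $u\in(\Sigma\setminus\Sigma_a)^+$.
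\end{itemize}
In the mixed case, let $(y,\bar x,x)$ be the state reached by $m_1$. For $0\le i\le k$, let $z_i=x\cdot d_1\cdots d_i$, and let $\pi_i$ be the weight of the first $i$ deletions, with $\pi_0=1$.

\begin{proposition}\label{prop:key}
If $m'$ is direct, then $\rho_m=W(m')$. If $m'$ is mixed, then
\begin{equation}\label{eq:mixed}
\rho_m=W(m_1)\sum_{i=0}^k\pi_i\,\frac{p_{y,z_i}(u)}{p_{y,\bar x}(u)} .
\end{equation}
In both cases an attack with finite memory attains $\rho_m$.
\end{proposition}

\begin{proof}
Let $s=\Pi^G(m)$ and $t=\Pi^S(m)=\Pi^S(m')$.

\emph{Direct case.} Let $s'=\Pi^G(m')$. Every attack that follows $m$ has $A(s')=m'$, so $Q_A(t)\ge P_A(s')=W(m')N(t)$.

For the reverse inequality, let $A$ act as $m$ prescribes while the plant string is a prefix of $s$. Afterwards, let it insert nothing and delete every compromised event. This is an attack with finite memory. We claim that only runs beginning with $s'$ show $t$.

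Let $t[j]$ be the event produced by the last edge of $m'$ that leaves an open state, with $j=0$ if there is none. Suppose that a run departs from $s$ right after a proper prefix $r$ of $s'$. Then $O_A(r)=t^h$ for some $h<|t|$, because $m'$ ends in an observed symbol.

If $h<j$, the compromised event $t[j]$ has yet to appear, and $A$ never shows a compromised event again. If $h\ge j$, the edge of $m'$ after $A(r)$ leaves a closed state, so it is the unedited event $t[h+1]$. The run executes a different event, which is uncompromised and therefore observed. In neither case is $t$ shown. Thus $Q_A(t)=P_A(s')$.

\emph{Mixed case.} Let $s_1=\Pi^G(m_1)$ and $t_1=\Pi^S(m_1)$. Then $t=t_1u$ and $N(t)=N(t_1)p_{y,\bar x}(u)$. Let $A$ be any attack that follows $m$. For $0\le i\le k$, the string $s_1d_1\cdots d_i$ has probability $P_A(s_1)\pi_i$ and observation $t_1$.

Suppose the plant continues from this string with $u$. No event of $u$ can be deleted. Nothing can be inserted between two of them, since the supervisor states in between are closed. So the continuation has probability $p_{y,z_i}(u)$, and the run shows $t$. None of the $k+1$ strings $s_1d_1\cdots d_iu$ is a prefix of another, because $d_{i+1}\ne u[1]$. Therefore
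\begin{equation}\label{eq:Q}
Q_A(t)\ge P_A(s_1)\sum_{i=0}^k\pi_i\,p_{y,z_i}(u).
\end{equation}

To attain equality, choose $\sigma^*\in\Gamma(y)\cap\Sigma_a$, which exists because $y$ is open. Let $A$ act as $m$ prescribes while the plant string is a prefix of $s$. Afterwards, let it pass every event unchanged and make only one kind of edit: if passing an event makes the observation equal to $t_1$, it inserts $\sigma^*$. This is again an attack with finite memory.

Consider a run that does not begin with $s_1$. Just before it departs from $s$, its observation is a proper prefix of $t_1$, since $m_1$ ends in an observed symbol. The observation then grows one event at a time. If it reaches $t_1$, the next observed event is $\sigma^*\ne u[1]$. Such a run does not show $t$.

Now consider a run that begins with $s_1$. Let $i\le k$ be maximal such that it begins with $s_1d_1\cdots d_i$. Its next $|u|$ events, as far as they exist, are passed without edits. It therefore shows $t$ exactly when these events form $u$. So \eqref{eq:Q} is an equality for this attack, and division by $N(t)$ gives \eqref{eq:mixed}.
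\end{proof}

\begin{remark}
Proposition~\ref{prop:key} locates the whole difference between $\dtc$ and $\pdtc$. It comes from the trailing deletions and from the burst in \eqref{eq:factor}. The verifier weights account exactly for all other edits.
\end{remark}

\subsection{Reducing the Deletion Bursts}

Let $\eta$ be a path of $k\ge0$ deletions, with plant states $z_0,\dots,z_k$ and prefix weights $\pi_0,\dots,\pi_k$. It enters \eqref{eq:mixed} through the vector
\[
\kappa(\eta)=\sum_{i=0}^k\pi_i\mathbf 1_{z_i}\in\mathbb Q_{\ge0}^X,
\]
where $\mathbf 1_z$ is the unit vector of $z$. There may be infinitely many such vectors. As in deterministic discounted control \citep{pt}, it is enough to consider simple paths and paths that end by repeating one cycle.

\begin{proposition}\label{prop:lasso}
Let $v'$ be reachable from $v$ by deletions. There is a finite set $C(v,v')\subseteq\mathbb Q^X_{\ge0}$ such that, for every $g\in\mathbb Q^X_{\ge0}$,
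\[
\inf_\eta\ \kappa(\eta)\cdot g=\min_{\kappa\in C(v,v')}\kappa\cdot g ,
\]
where $\eta$ ranges over the deletion paths from $v$ to $v'$. The vectors in $C(v,v')$ have polynomial bit size and can be enumerated in polynomial space. For a given $g$, the minimum can be computed in polynomial time.
\end{proposition}

\begin{proof}
Let $\kappa^\circ(\eta)$ be $\kappa(\eta)$ without its last summand. If $\eta$ repeats a state, write $\eta=\alpha\beta\gamma$, where $\beta$ is the cycle closed by the first repetition. Put $q=W(\beta)\in(0,1]$. For $n\ge0$,
\[
\kappa(\alpha\beta^n\gamma)=\kappa^\circ(\alpha)+W(\alpha)\Bigl(\sum_{i<n}q^i\,\kappa^\circ(\beta)+q^n\kappa(\gamma)\Bigr).
\]
If $q=1$, then $\kappa(\eta)\ge\kappa(\alpha\gamma)$ in every coordinate. If $q<1$, these vectors converge to
\[
\kappa_{\alpha,\beta}=\kappa^\circ(\alpha)+\frac{W(\alpha)}{1-q}\,\kappa^\circ(\beta),
\qquad\text{and}\qquad
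\kappa(\eta)=q\,\kappa(\alpha\gamma)+(1-q)\,\kappa_{\alpha,\beta}.
\]
Let $C(v,v')$ contain the vectors of the simple deletion paths from $v$ to $v'$, together with all limits $\kappa_{\alpha,\beta}$ that arise in this way. Induction on the length of $\eta$ gives $\kappa(\eta)\cdot g\ge\min_\kappa\kappa\cdot g$. Conversely, every member of $C(v,v')$ is a vector $\kappa(\eta)$ or a limit of such vectors. Each member is determined by a path of at most $|X|$ edges, which gives the size and space bounds.

For the last claim, write $v'=(y,\bar x,x')$. Take a variable $\xi_z$ for each $z$ such that $v'$ is reachable from $(y,\bar x,z)$ by deletions. Impose $\xi_{x'}\le g_{x'}$, and impose $\xi_z\le g_z+p_{y,z}(\sigma)\,\xi_{z\cdot\sigma}$ for each deletion edge between these states. The infima of $\kappa(\eta)\cdot g$ over deletion paths from $(y,\bar x,z)$ to $v'$ satisfy the constraints. By induction on paths, every feasible $\xi$ lies below these infima. They are thus the unique maximizer of $\sum_z\xi_z$, which linear programming finds in polynomial time.
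\end{proof}

\subsection{Extracting the Posterior Detection Value}

A \emph{deterministic weighted automaton} (DWA) is a partial deterministic automaton with positive rational transition weights and nonnegative rational final weights. Its value on a word is the product of the weights along the run, including the final weight. The value is $0$ if there is no run.

We need four objects.
\begin{itemize}
\item The number $\rho_{dir}$ is the infimum of the weights of direct paths from $v_0$ to $F$.
\item An \emph{entry state} is an open state $v$ reached from $v_0$ by a path, possibly empty, that does not end in a deletion. The number $\mu(v)$ is the infimum of the weights of these paths.
\item The language $K(v')$ consists of the $u\in(\Sigma\setminus\Sigma_a)^+$ that label a path from $v'$ to $F$ whose edges after the first leave closed states.
\item For $v=(y,\bar x,x)$ and $z\in X$, the function $D_{v,z}(u)$ equals $p_{y,z}(u)/p_{y,\bar x}(u)$, or $0$ if the denominator vanishes.
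\end{itemize}
The language $K(v')$ has a deterministic automaton of polynomial size, and $D_{v,z}$ is a DWA of polynomial size.

The paths defining $\rho_{dir}$ and $\mu(v)$ are recognized by adding one bit to the verifier state. If such paths exist, the infimum is $0$ when one of them contains a cycle of weight below $1$ in the extended graph. Otherwise a simple path attains it. The Bellman--Ford algorithm, run with products of rationals, computes these numbers exactly in polynomial time.

\begin{theorem}\label{thm:formula}
For every system,
\begin{equation}\label{eq:formula}
\rho=\min\Bigl\{\rho_{dir},\ \min_{v,\,v',\,\kappa}\ \inf_{u\in K(v')}\ \sum_{z\in X}\mu(v)\,\kappa_z\,D_{v,z}(u)\Bigr\},
\end{equation}
where $v$ ranges over entry states, $v'$ over states reachable from $v$ by zero or more deletions, and $\kappa$ over $C(v,v')$.
\end{theorem}

\begin{proof}
Every direct or mixed path to $F$ extends by deletions to a marked path. By Proposition~\ref{prop:key}, the direct paths contribute $\rho_{dir}$.

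A mixed path consists of a path $m_1$ to an entry state $v$, a deletion path $\eta$ from $v$ to some $v'$, and a word $u\in K(v')$. Here $m_1$ does not end in a deletion. Once $v$ and $v'$ are fixed, the three parts can be chosen independently. By \eqref{eq:mixed}, the path contributes $W(m_1)\sum_z\kappa(\eta)_zD_{v,z}(u)$. For fixed $u$, take the infimum over $m_1$, and apply Proposition~\ref{prop:lasso} with $g_z=D_{v,z}(u)$.
\end{proof}

\begin{example}
In the pump example, all marked paths are mixed, with $v=v_0$, $\mu(v)=1$ and $u=e$. On the coordinates $(\st{ok},\st{leak})$, the values $D_{v,z}(e)$ are $(1,50)$, and $C(v,v')=\{(1,0.16),(1,0.32)\}$. Hence $\rho=\min\{9,17\}=9$.
\end{example}

\subsection{Complexity of Verification}

Call a system \emph{dyadic} if every nonzero $p_{y,x}(\sigma)$ is an integer power of two.

\begin{theorem}\label{thm:upper}
\leavevmode
\begin{enumerate}
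\item[(a)] If $\ell<\infty$, then $\pdtc$ is rational and can be computed in time $|\Sigma|^\ell$ times a polynomial in the input size. The time is polynomial if some compromised event is uncontrollable.
\item[(b)] For dyadic systems, Problem~\ref{prob:ver} is in PSPACE.
\item[(c)] Problem~\ref{prob:ver} is Turing-reducible to Problem~\ref{prob:cont}. It is therefore decidable under Schanuel's conjecture.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Each word $u$ in \eqref{eq:formula} extends a nominal string through $|u|-1$ consecutive closed states. So $|u|\le\ell+1$. Enumerate all $v$, $v'$ and $u$, and minimize over $\kappa$ by the linear program of Proposition~\ref{prop:lasso}.

(b) See Appendix~\ref{app:pspace}.

(c) For $\lambda=1$, it suffices to check that there is no marked path. Otherwise let $\theta=\lambda/(1-\lambda)$. By Theorem~\ref{thm:formula}, we must check that $\rho_{dir}\ge\theta$ and that, for each of finitely many triples $(v,v',\kappa)$,
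\[
\theta\cdot\mathbf 1[u\in K(v')]\ \le\ \sum_z\mu(v)\kappa_zD_{v,z}(u)\qquad\text{for all }u .
\]
The left side is computed by one deterministic automaton and the right side by a disjoint union of $|X|$ of them. Treat the coefficients as initial weights. Multiply all initial weights by one small rational and all transition weights by another. Then send the missing probability to a rejecting sink. The inequality is unchanged and is now an instance of Problem~\ref{prob:cont}.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Realizing Sums of Automata}

The sums in Theorem~\ref{thm:formula} cannot be avoided. For DWAs $D_1,\dots,D_k$ over an alphabet $\Delta$, with $k\ge1$, define
\[
S(D_1,\dots,D_k)=\inf\Bigl\{\sum_{i=1}^kD_i(w): w\in\Delta^*,\ D_k(w)>0\Bigr\}.
\]

\begin{proposition}\label{prop:gadget}
From $D_1,\dots,D_k$ one can construct, in polynomial time, a system with one compromised event, a three-state supervisor and $|\Delta|+5$ events, such that $\rho=1+S(D_1,\dots,D_k)$. If all nonzero weights are powers of two, the system can be made dyadic by adding polynomially many events.
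\end{proposition}

\begin{proof}
The events are the letters of $\Delta$ and five new events $d,e,f,\#,\bot$. Only $d$ and $f$ are controllable, and $\Sigma_a=\{d\}$.

The supervisor has states $y_0$, $\st{run}$ and $\st{lock}$. In $y_0$, the event $f$ is disabled, $d$ leads to $\st{lock}$, and all other events lead to $\st{run}$. The state $\st{run}$ has self-loops on all events except $d$. The state $\st{lock}$ has self-loops on all events except $d$ and $f$.

The plant starts in the first state of a chain $z_0,\dots,z_k$. From $z_i$, event $e$ has probability $1/2$ and leads to the initial state of a component $G_i$. With probability $1/2$, event $d$ leads to $z_{i+1}$ if $i<k$, and event $\bot$ leads to a deadlock state $\st{stop}$ if $i=k$. The components depend on a rational $b>0$.
\begin{itemize}
\item For $i\ge1$, the component $G_i$ has the graph of $D_i$. A transition of weight $\omega$ has probability $b\omega$. A state of final weight $\varphi$ executes $\#$ with probability $2^ib\varphi$.
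\item The component $G_0$ has the graph of $D_k$. Every transition has probability $b$, and so does $\#$ at every state of positive final weight.
\end{itemize}
Choose $b$ to be a power of two, of polynomial bit size, such that these probabilities sum to less than $1$ at every state. The remainder goes to $\bot$, which leads to $\st{stop}$. In $G_0,\dots,G_{k-1}$, the event $\#$ also leads to $\st{stop}$. In $G_k$ it leads to a state $x_{det}$, whose only event $f$ enters $x_{crit}$.

Every string that reaches $x_{det}$ begins with $d$, which locks the nominal supervisor. The nominal system is therefore safe. The only detection pair is $(\st{run},x_{det})$. So a detection string has the form $d^ke\,w\,\#$ with $D_k(w)>0$, and its observation contains no $d$.

It follows that a successful attack inserts nothing at the start, deletes each of the initial events $d$, and inserts nothing after them. Any other event moves the supervisor to $\st{run}$, which is closed and is never left. Hence the only attack that can be successful is the one that deletes every $d$ and never inserts. All the strings above are detection strings for it. For $t=e\,w\,\#$ with $D_k(w)>0$,
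\[
N(t)=\tfrac12b^{|w|+1},\qquad
Q_A(t)=\tfrac12b^{|w|+1}+\sum_{i=1}^k2^{-i-1}\cdot2^ib^{|w|+1}D_i(w).
\]
The ratio is $1+\sum_iD_i(w)$, as required.

If the weights are powers of two, split each remainder according to its binary expansion, using several copies of $\bot$. All probabilities are then powers of two. Renormalization only turns some of them into $0$ or $1$.
\end{proof}

\subsection{Hardness against All Attacks}

The Exponential Time Hypothesis (ETH) implies that 3-SAT with $n$ variables cannot be solved in time $2^{o(n)}$ \citep{ip}.

\begin{theorem}\label{thm:lower}
Fix rationals $\varepsilon\in(0,1/4)$ and $\lambda\in(1/2,1)$. The following hold for systems with one compromised event and a three-state supervisor.
\begin{enumerate}
\item[(a)] Under ETH, no algorithm solves the $\varepsilon$-gap problem for systems of finite closed length $\ell$ in time $2^{o(\ell)}$ times a polynomial, even with seven events.
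\item[(b)] The $\varepsilon$-gap problem is PSPACE-hard, even for dyadic systems. Hence Problem~\ref{prob:ver} is PSPACE-complete for dyadic systems.
\item[(c)] Problem~\ref{prob:ver} at level $\lambda$ is Turing-equivalent to Problem~\ref{prob:cont}.
\item[(d)] Any algorithm for the $\varepsilon$-gap problem gives an algorithm that decides, for rationals $a_1,a_2,a_3,a_4>1$, whether
\begin{equation}\label{eq:four}
\log a_1\log a_3=\log a_2\log a_4 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Each part uses Proposition~\ref{prop:gadget}. Let $M\ge1/\varepsilon$ be a power of two. Then $S\le1/M$ implies $\pdtc\le1/2+\varepsilon$, and $S\ge M$ implies $\pdtc\ge1-\varepsilon$.

(a) Take a 3-CNF formula with $n$ variables and $k-1$ clauses, and let $\Delta=\{0,1\}$. We use acyclic DWAs of depth $n$ that vanish outside $\{0,1\}^n$. For $i<k$, let $D_i(w)=M$ if the assignment $w$ falsifies clause $i$, and $0$ otherwise. Let $D_k(w)=1/M$ for every assignment. Then $S=1/M$ if the formula is satisfiable, and $S\ge M$ otherwise. Every nominal string has at most $n+3$ events and $y_0$ is open, so $\ell\le n+3$.

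(b) It is PSPACE-hard to decide whether $k-1$ given deterministic automata accept a common word \citep{kozen}. For $i<k$, let $D_i(w)=0$ if the $i$th automaton accepts $w$, and $M$ otherwise. Let $D_k$ be the constant $1/M$. Then $S=1/M$ if there is a common word, and $S\ge M$ otherwise. All nonzero weights can be taken to be powers of two. Membership in PSPACE is Theorem~\ref{thm:upper}(b).

(c) One direction is Theorem~\ref{thm:upper}(c). For the other, take an instance $(\mathcal A,\mathcal B)$ of Problem~\ref{prob:cont} and check the empty word directly. Below, all runs have positive probability.

Let $L_j$ be the set of words with at least $j$ accepting runs in $\mathcal B$. It is effectively regular: guess $j$ runs and record which pairs have differed. Since $\mathcal B$ is finitely ambiguous, we can find $J$ with $L_{J+1}=\emptyset$.

For $0\le j\le J$, consider the alphabet whose letters are tuples of one transition of $\mathcal A$ and $j$ transitions of $\mathcal B$, all reading the same letter. Let $K_j$ consist of the nonempty strings of tuples that spell an accepting run of $\mathcal A$ and $j$ distinct accepting runs of $\mathcal B$ on a word outside $L_{j+1}$. This language is effectively regular.

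For $1\le i\le j$, define $D^j_i$ on $K_j$ as the probability of the $i$th run of $\mathcal B$ divided by that of the run of $\mathcal A$. Set it to $0$ outside $K_j$. This is a DWA, with the initial probabilities charged to the first letter. A string of $K_j$ over the word $w$ lists all accepting runs of both automata on $w$. On that string, $\sum_iD^j_i$ therefore equals $\mathcal B(w)/\mathcal A(w)$.

Containment on nonempty words thus holds exactly when $K_0=\emptyset$ and $S(D^j_1,\dots,D^j_j)\ge1$ for $1\le j\le J$. Let $\theta=\lambda/(1-\lambda)>1$, and apply Proposition~\ref{prop:gadget} to the automata $(\theta-1)D^j_i$. The resulting system has $\pdtc\ge\lambda$ exactly when the $j$th inequality holds.

(d) For a word $w\in\{0,1\}^*$ with $m$ zeros and $n$ ones, let
\[
D_1(w)=M\,a_1^m a_2^{-n},\qquad D_2(w)=M\,a_3^n a_4^{-m}.
\]
Both values are below $M$ exactly when $m,n>0$ and
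\[
\frac{\log a_3}{\log a_4}<\frac mn<\frac{\log a_2}{\log a_1}.
\]
Such a word exists if and only if $\log a_1\log a_3<\log a_2\log a_4$. If it exists, its powers drive both values to $0$, so $S=0$. Otherwise $S\ge M$. The gap algorithm therefore decides this strict inequality. A second call decides the reverse strict inequality, and together they decide \eqref{eq:four}.
\end{proof}

\begin{remark}
The four exponentials conjecture \citep{waldschmidt} concerns $2\times2$ matrices of logarithms of algebraic numbers. It asserts that such a matrix is singular only if its rows or its columns are linearly dependent over $\mathbb Q$. This would make \eqref{eq:four} decidable by factoring. We know of no unconditional algorithm. By part (d), even a coarse approximation of $\pdtc$ for all systems would supply one.
\end{remark}

\begin{remark}
Rationality in Theorem~\ref{thm:upper}(a) can fail when $\ell=\infty$. Use four letters that increment and decrement integers $m$ and $n$, and let $D_1=2^m3^n$ and $D_2=2/D_1$. The values of $D_1$ are dense in $(0,\infty)$. So $S=2\sqrt2$ and $\pdtc=(3-\sqrt2)/2$.
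\end{remark}

\subsection{Undecidability against Stealthy Attacks}

The attacks in Proposition~\ref{prop:key} may reveal themselves on the runs that they steer away. The definition of \citet{fahim25} allows this. It is natural to count only stealthy attacks instead, since they are the reason for probabilistic detection. We show that the exact value then becomes uncomputable. Let $\Psi_{st}$ be the class of stealthy attacks.

We use the following theorem \citep{condon,madani}. Fix a rational $\gamma\in(0,1/2)$, and consider probabilistic automata with one initial state and rational stochastic transition matrices. No algorithm distinguishes those that accept some word with probability above $1-\gamma$ from those that accept every word with probability at most $\gamma$.

\begin{theorem}\label{thm:stealthy}
Fix a rational $\varepsilon\in(0,1/4)$. No algorithm distinguishes systems with $\pdtc(\Psi_{st})\le1/2+\varepsilon$ from systems with $\pdtc(\Psi_{st})\ge1-\varepsilon$. This holds with a two-state supervisor and a single compromised event, which is uncontrollable. It also holds with $\Psi_{st}$ replaced by $\{A_0\}$, where $A_0$ deletes every compromised event and never inserts.
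\end{theorem}

\begin{proof}
Take a probabilistic automaton $\mathcal B$ over $\Delta$ as above, with $\gamma=\varepsilon^2$. The events are the letters of $\Delta$ and $d,e,f,\#,\bot$. Only $f$ is controllable, and $\Sigma_a=\{d\}$. The supervisor is that of Section~\ref{sec:example}: it disables $f$ forever once it sees $d$. Choose a rational $b>0$ with $b(|\Delta|+1/\varepsilon)<1$.

From its initial state, the plant executes $e$ with probability $1/2$ and enters a state $\st{ok}$. Otherwise it executes $d$, then $e$ with probability $1$, and enters the initial state of $\mathcal B$.

In $\st{ok}$, each letter of $\Delta$ has probability $b$ and is followed with probability $1$ by $e$, which returns to $\st{ok}$. The event $\#$ has probability $b$ and is followed by $f$, which enters a deadlock state $\st{stop}$. The remaining probability goes to $\bot$, which also enters $\st{stop}$.

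For a state $q$ of $\mathcal B$, let $\varphi(q)=\varepsilon$ if $q$ is accepting and $\varphi(q)=1/\varepsilon$ otherwise. In $q$, the event $\#$ has probability $b\varphi(q)$ and enters a state $x_{det}$, whose only event $f$ enters $x_{crit}$. Each letter $a\in\Delta$ has probability $b$ and enters a state $(q,a,1)$. The remaining probability goes to $\bot$, which enters $\st{stop}$.

Let $q_1,\dots,q_r$ be the $a$-successors of $q$ in $\mathcal B$, with positive probabilities $m_1,\dots,m_r$. In state $(q,a,i)$, the event $e$ has probability $m_i/(m_i+\dots+m_r)$ and enters $q_i$. The remaining probability goes to $d$, which enters $(q,a,i+1)$. This plant is deterministic, and the chain is left toward $q_i$ with probability $m_i$. The nominal system is safe, because every string that reaches $x_{det}$ begins with $d$.

Every observation under $A_0$ is a prefix of a string in $e(\Delta e)^*\{\#f,\bot\}$. All such strings are nominal, so $A_0$ is stealthy.

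Conversely, let $A$ be successful and stealthy. It has a detection string that begins with $d$ and whose observation contains no $d$. Hence $A(\epsilon)=\epsilon$ and $A(d)=\del(d)$, and the first observed event of every run is $e$. No nominal string that begins with $e$ contains $d$. So $A$ never shows $d$, which means that $A=A_0$. Therefore $\rho(\Psi_{st})=\rho(\{A_0\})$.

The observations of the detection strings of $A_0$ are the strings $t_w=e\,w[1]\,e\cdots w[n]\,e\,\#$, for all $n\ge0$ and $w\in\Delta^n$. We have $N(t_w)=b^{n+1}/2$. Adding the two initial branches gives
\[
\frac{Q_{A_0}(t_w)}{N(t_w)}=1+\varepsilon\,\mathcal B(w)+\frac{1-\mathcal B(w)}{\varepsilon}.
\]
If some word has $\mathcal B(w)>1-\varepsilon^2$, the infimum is at most $1+2\varepsilon$, so $\pdtc(\Psi_{st})\le1/2+\varepsilon$. If every word has $\mathcal B(w)\le\varepsilon^2$, the infimum is at least $1/\varepsilon$, so $\pdtc(\Psi_{st})\ge1-\varepsilon$. Distinguishing the two cases would contradict the cited theorem.
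\end{proof}

These systems have $\ell=0$. By Theorem~\ref{thm:upper}(a), their exact value against \emph{all} attacks is computable in polynomial time.

\section{Conclusion}\label{sec:conclusion}

We studied how far the confidence level of $\lambda$-sa detectability can be improved toward the exact posterior. Against all attacks, the exact value takes polynomial time if some compromised event is uncontrollable. If the supervisor can disable all compromised events indefinitely, even a coarse approximation is PSPACE-hard. Against stealthy attacks, or against one given attack, such an approximation is uncomputable.

We have not settled whether verification against all attacks is decidable without number-theoretic assumptions. By Theorem~\ref{thm:lower}(c), it is decidable exactly when the containment problem of \citet{daviaud} is.

\begin{thebibliography}{99}

\bibitem[Carvalho et~al.(2018)]{carvalho}
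Carvalho, L.K., Wu, Y.C., Kwong, R., Lafortune, S.: Detection and mitigation of classes of attacks in supervisory control systems. Automatica \textbf{97}, 121--133 (2018)

\bibitem[Chistikov et~al.(2022)]{chistikov}
Chistikov, D., Kiefer, S., Murawski, A.S., Purser, D.: The big-O problem. Logical Methods in Computer Science \textbf{18}(1) (2022)

\bibitem[Condon and Lipton(1989)]{condon}
Condon, A., Lipton, R.J.: On the complexity of space bounded interactive proofs. In: FOCS, pp. 462--467 (1989)

\bibitem[Daviaud et~al.(2021)]{daviaud}
Daviaud, L., Jurdzi\'nski, M., Lazi\'c, R., Mazowiecki, F., P\'erez, G.A., Worrell, J.: When are emptiness and containment decidable for probabilistic automata? Journal of Computer and System Sciences \textbf{119}, 78--96 (2021)

\bibitem[Fahim and Meira-G\'oes(2024)]{fahim24}
Fahim, P., Meira-G\'oes, R.: Detecting probability footprints of sensor deception attacks in supervisory control. IFAC-PapersOnLine \textbf{58}(1), 192--197 (2024)

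\bibitem[Fahim et~al.(2025)]{fahim25}
Fahim, P., Oliveira, S., Meira-G\'oes, R.: Enhancing sensor attack detection in supervisory control systems modeled by probabilistic automata. arXiv:2502.16753 (2025)

\bibitem[Fijalkow et~al.(2017)]{fijalkow}
Fijalkow, N., Riveros, C., Worrell, J.: Probabilistic automata of bounded ambiguity. In: CONCUR (2017)

\bibitem[Impagliazzo and Paturi(2001)]{ip}
Impagliazzo, R., Paturi, R.: On the complexity of $k$-SAT. Journal of Computer and System Sciences \textbf{62}(2), 367--375 (2001)

\bibitem[Kozen(1977)]{kozen}
Kozen, D.: Lower bounds for natural proof systems. In: FOCS, pp. 254--266 (1977)

\bibitem[Kumar and Garg(2001)]{kumar}
Kumar, R., Garg, V.K.: Control of stochastic discrete event systems modeled by probabilistic languages. IEEE Transactions on Automatic Control \textbf{46}(4), 593--606 (2001)

\bibitem[Lima et~al.(2019)]{lima}
Lima, P.M., Alves, M.V.S., Carvalho, L.K., Moreira, M.V.: Security against communication network attacks of cyber-physical systems. Journal of Control, Automation and Electrical Systems \textbf{30}(1), 125--135 (2019)

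\bibitem[Madani et~al.(2003)]{madani}
Madani, O., Hanks, S., Condon, A.: On the undecidability of probabilistic planning and related stochastic optimization problems. Artificial Intelligence \textbf{147}, 5--34 (2003)

\bibitem[Meira-G\'oes et~al.(2020a)]{mg20a}
Meira-G\'oes, R., Kang, E., Kwong, R.H., Lafortune, S.: Synthesis of sensor deception attacks at the supervisory layer of cyber-physical systems. Automatica \textbf{121}, 109172 (2020)

\bibitem[Meira-G\'oes et~al.(2020b)]{mg20b}
Meira-G\'oes, R., Keroglou, C., Lafortune, S.: Towards probabilistic intrusion detection in supervisory control of discrete event systems. IFAC-PapersOnLine \textbf{53}(2), 1776--1782 (2020)

\bibitem[Papadimitriou(1981)]{papa}
Papadimitriou, C.H.: On the complexity of integer programming. Journal of the ACM \textbf{28}(4), 765--768 (1981)

\bibitem[Papadimitriou and Tsitsiklis(1987)]{pt}
Papadimitriou, C.H., Tsitsiklis, J.N.: The complexity of Markov decision processes. Mathematics of Operations Research \textbf{12}(3), 441--450 (1987)

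\bibitem[Saboori and Hadjicostis(2014)]{saboori}
Saboori, A., Hadjicostis, C.N.: Current-state opacity formulations in probabilistic finite automata. IEEE Transactions on Automatic Control \textbf{59}(1), 120--133 (2014)

\bibitem[Su(2018)]{su}
Su, R.: Supervisor synthesis to thwart cyber attack with bounded sensor reading alterations. Automatica \textbf{94}, 35--44 (2018)

\bibitem[Waldschmidt(2000)]{waldschmidt}
Waldschmidt, M.: Diophantine Approximation on Linear Algebraic Groups. Springer, Berlin (2000)

\end{thebibliography}

\appendix
\section{Polynomial Space for Dyadic Systems}\label{app:pspace}

We prove Theorem~\ref{thm:upper}(b). The case $\lambda=1$ is reachability in $V$, so let $\theta=\lambda/(1-\lambda)$ be finite. By Savitch's theorem, it suffices to certify $\rho<\theta$ in nondeterministic polynomial space.

The test $\rho_{dir}<\theta$ takes polynomial time. If it fails, guess a triple $(v,v',\kappa)$ from \eqref{eq:formula}. After clearing denominators, we must find $u\in K(v')$ with
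\begin{equation}\label{eq:app}
\sum_z a_zD_{v,z}(u)<b ,
\end{equation}
where $a_z\ge0$ and $b>0$ are integers below $2^B$ and $B$ is polynomial. Discard the $z$ with $a_z=0$. Suppose that $u$ exists. Let $I$ be the set of remaining $z$ with $D_{v,z}(u)>0$, and let $r=|I|$. Since the system is dyadic, $D_{v,z}(u)=2^{n_z}$ with $n_z\in\mathbb Z$ for each $z\in I$.

\paragraph{Small bounds on the exponents.}
Each $n_z$ is less than $B$. Put $H=B+r$. One of the $r+1$ intervals $[-(j+1)H,-jH)$, $0\le j\le r$, contains no $n_z$. Fix such a $j$.

The terms of \eqref{eq:app} with $n_z\ge-jH$ sum to a multiple of $2^{-jH}$ that is less than $b$. Their sum is therefore at most $b-2^{-jH}$. Raise all other exponents to $-(j+1)H$. These terms then contribute at most $r\,2^{B-H}2^{-jH}<2^{-jH}$. We have found integers $n'_z\ge n_z$ with
\begin{equation}\label{eq:bounds}
|n'_z|\le(r+1)H\qquad\text{and}\qquad\sum_{z\in I}a_z2^{n'_z}<b .
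\end{equation}

\paragraph{A witness of exponential length.}
Complete each $D_{v,z}$ with a dead state, and take the product of these automata with the automaton of $K(v')$. The product has $T$ states, where $T$ is at most exponential in the input size. Each edge on the run of $u$ carries a vector in $\mathbb Z^I$ of exponents, with polynomially bounded entries.

Mark the first visit to each state on this run, and mark its end. Between consecutive marks, remove simple cycles until none is left. What remains is a run of length at most $T^2$ with the same endpoints and the same set of visited states. Each removed cycle can be inserted into it any number of times.

Keep one removed cycle for each exponent vector that occurs. These vectors have at most exponential entries and dimension $r\le|X|$, so there are at most exponentially many of them. The requirement that the total exponents be at most $n'$ is a system of $r$ linear equations in nonnegative integers, namely the cycle multiplicities and $r$ slack variables. The word $u$ shows that it is solvable.

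\citet{papa} proved the following bound. If $r$ equations in $n$ nonnegative integer unknowns, with integer data of absolute value at most $a$, have a solution, then they have one with entries at most $n(ra)^{2r+1}$. Here this is at most exponential. So some word of at most exponential length reaches the same product state as $u$ and has exponents at most $n'$. If $r=0$, a simple path already has this property.

\paragraph{The algorithm.}
Guess $I$ and $n'$, and check \eqref{eq:bounds}. Then guess a word of at most exponential length, one letter at a time. Store only the product state, the length and the exponents, in binary. Accept if the word lies in $K(v')$, the undiscarded automata that are still alive are exactly those in $I$, and their exponents are at most $n'$.

Acceptance implies \eqref{eq:app}. Conversely, if \eqref{eq:app} has a solution, some guess is accepted by the two preceding steps. The space used is polynomial. \qed

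\end{document}
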